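# Optimal Tables for Counting Markov Equivalent Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed acyclic graphs (DAGs) in a Markov equivalence class can be counted by dynamic programming over a tree decomposition, using a table of $k!\,2^k$ numbers at a bag of $k$ vertices. We determine how far this table can be compressed. If the count must be a linear function of the table, then over every field the minimum number of entries is exactly twice the $k$th ordered Bell number, asymptotically $k!/(\ln 2)^{k+1}$. Without linearity, $3^k-2^k+1$ integers suffice, and that many residues are necessary for counting modulo any prime $p>\max\{k,2\}$. Both lower bounds are unconditional and use graphs with cliques of at most $k+1$ vertices. We then consider the class size averaged over all induced subgraphs of a chordal graph with $n$ vertices and largest clique size $k$. This average can be computed with $O(k!\,2^kk^2n)$ arithmetic operations. However, computing it exactly is #P-hard and, under the Strong Exponential Time Hypothesis, impossible in time $k^{(1-\varepsilon)k}n^{O(1)}$ for any $\varepsilon>0$.

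## 1 Introduction

Observational data typically identify a causal DAG only up to Markov equivalence, and the size of the equivalence class measures the remaining uncertainty. Computing this size reduces to counting the *moral acyclic orientations (MAOs)* of an *undirected connected chordal graph (UCCG)* (Gillispie and Perlman 2002; He, Jia, and Yu 2015).

Talvitie and Koivisto (2019) gave two *dynamic programming (DP)* algorithms for this task. *MemoMao* stores counts for induced subgraphs. *TreeMao* works over a tree decomposition and uses $O(k!\,2^kk^2n)$ operations on $n$-vertex graphs with cliques of size at most $k$. Wienöbst, Bannach, and Liśkiewicz (2021; 2023) later found a polynomial-time algorithm, which avoids tabulating orders on the bags. One may therefore suspect that the factorial in *TreeMao* is an artifact of a redundant table.

For several other problems such a suspicion has proved right: linear algebra shrinks their tables from factorial to single-exponential size (Bodlaender et al. 2015). The limit of linear compression is the rank of a *connection matrix* (Freedman, Lovász, and Schrijver 2007). The closest work to ours in method is that of Curticapean, Lindzey, and Nederlof (2018), who determined this rank for Hamiltonian cycles up to polynomial factors and derived a tight lower bound under the *Strong Exponential Time Hypothesis (SETH)*. For MAOs, #P-hardness is known in the presence of background knowledge (Wienöbst, Bannach, and Liśkiewicz 2023). Counting perfect elimination orderings, rather than the orientations they induce, is also #P-hard (Arenas, Schild, and Subercaseaux 2026). We know of no earlier lower bound on the tables needed for counting MAOs.

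In this paper we find the optimal table sizes. Section 2 introduces the setting and a small gadget used in all our lower bounds. In Section 3 we show that the smallest linear table for a bag of $k$ vertices has exactly $2b_k$ entries, where $b_k$ is the number of ordered partitions of a $k$-set. Linear methods can thus shrink the table of *TreeMao* by a factor of $\Theta((2\ln 2)^k)$, about $1.39^k$, and no more. In Section 4 we drop linearity and find that the optimum falls to $3^k-2^k+1$, with the lower bound stated for counting modulo primes $p>\max\{k,2\}$. Table 1 compares these numbers.

Linear tables have an advantage: they can be added. In Section 5 we use this to average the class size over all induced subgraphs within the complexity bound of *TreeMao*. We then prove that, under SETH, *no* algorithm for this average improves the dependence on $k$ to $k^{(1-\varepsilon)k}$, even at the price of an arbitrary polynomial in $n$. Section 6 lists open questions.

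| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| *TreeMao*, $k!\,2^k$ | 2 | 8 | 48 | 384 | 3840 | 46080 | 645120 |
| Linear, $2b_k$ | 2 | 6 | 26 | 150 | 1082 | 9366 | 94586 |
| Nonlinear, $3^k-2^k+1$ | 2 | 6 | 20 | 66 | 212 | 666 | 2060 |

Table 1: Numbers of entries at a bag of $k$ vertices.

## 2 Preliminaries

### Moral Acyclic Orientations

A MAO of an undirected graph is an acyclic orientation in which the parents of every vertex form a clique. Let $\mu(G)$ be the number of MAOs of a chordal graph $G$, which may be disconnected or empty. The MAOs of $G$ form one Markov equivalence class. We write $A+v$ for $A\cup\{v\}$.

We use three standard facts.

- An orientation of a chordal graph that has a directed cycle has a directed triangle, because a chord shortens any longer cycle.
- If the neighbors of $v$ form a clique, then the MAOs of $G$ in which $v$ is a sink are in bijection with the MAOs of $G-v$.
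- For every linearly ordered clique of a chordal graph, some MAO has a topological order that begins with this ordered clique (see Blair and Peyton 1993).

### Pieces and Tables

Fix $K=\{1,\dots,k\}$ with $k\ge1$. A *piece* is a chordal graph that contains $K$ as a clique. The graph $G\oplus H$ is obtained from disjoint copies of the pieces $G$ and $H$ by identifying their copies of $K$. It is again chordal. One should think of $K$ as a bag, of $G$ as the part of the input already processed, and of $H$ as the rest.

A MAO $\mathcal D$ of a piece induces a linear order on $K$. Let $P(\mathcal D)$ be the set of vertices of $K$ that have a parent outside $K$. The table of *TreeMao* consists of the numbers $F_G(\prec,P)$ of MAOs $\mathcal D$ of $G$ with order $\prec$ and $P(\mathcal D)=P$. The next lemma restates the principle behind that algorithm (Talvitie and Koivisto 2019).

**Lemma 1.** *The MAOs of $G\oplus H$ are in bijection with the pairs of MAOs $\mathcal D$ of $G$ and $\mathcal D'$ of $H$ that induce the same order on $K$ and satisfy $P(\mathcal D)\cap P(\mathcal D')=\emptyset$.*

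*Proof.* Every triangle lies in $G$ or in $H$, so the union of two MAOs that agree on $K$ is acyclic. It fails to be moral exactly when some vertex of $K$ has one parent in $G-K$ and another in $H-K$. □

Consequently,
$$\mu(G\oplus H)=\sum_{\prec,P}F_G(\prec,P)\,\bar F_H(\prec,P),\qquad \bar F_H(\prec,P):=\sum_{Q\subseteq K\setminus P}F_H(\prec,Q).\tag{1}$$

We also need a special case of covered edge reversal (Chickering 1995).

**Lemma 2.** *Let $u,v\in K\setminus P(\mathcal D)$ be consecutive in the order of a MAO $\mathcal D$. Reversing the arrow between them gives a MAO $\mathcal D'$ with $P(\mathcal D')=P(\mathcal D)$.*

*Proof.* Say $u\to v$. The parents of $v$ are $u$ and the parents of $u$. The reversal changes only these two parent sets, and they remain subsets of $K$. A new directed triangle $v\to u\to x\to v$ would make $x$ both a child and a parent of $u$ in $\mathcal D$. □

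### Probes

Our gadget tests whether given sets are initial segments of the order on $K$.

**Definition 1.** Let $A\subsetneq S\subseteq K$. An *$(A,S)$-probe* consists of two adjacent vertices outside $K$: a *stem* $c$, whose neighborhood in $K$ is $S$, and a *tip* $d$, whose entire neighborhood is $A+c$. The probe, or its tip, is *active* in a MAO if $d$ is not a sink.

**Lemma 3.** *If an $(A,S)$-probe is active, then*

(i) *its tip is a parent of the last vertex of the clique $A+c$;*

(ii) *every vertex of $A+c$ is a parent of every vertex of $S\setminus A$;*

(iii) *$A$ and $S$ are initial segments of the order on $K$.*

*Proof.* Let $w$ be the last vertex of $A+c$. The tip $d$ has a child in $A+c$, so $d\to w$ by acyclicity. A vertex $v\in S\setminus A$ is adjacent to $w$ but not to $d$, so morality gives $w\to v$. Acyclicity then gives (ii). Since $c$ is a parent of $v$, all predecessors of $v$ in $K$ are adjacent to $c$ and thus lie in $S$. Together with (ii), this gives (iii). □

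In particular, two active probes with distinct nonadjacent stems have disjoint sets $S\setminus A$.

## 3 Linear Tables

We first formalize what it means to compress the table by linear algebra.

**Definition 2.** A *linear table* with $\rho$ entries over a field $\mathbb F$ is a pair of maps $f,\bar f$ from pieces to $\mathbb F^\rho$ such that, in $\mathbb F$,
$$\mu(G\oplus H)=\sum_{i=1}^{\rho}f_i(G)\,\bar f_i(H)\quad\text{for all pieces }G,H.$$

The maps need not be efficiently computable. The least possible $\rho$ is the rank of the connection matrix $(\mu(G\oplus H))_{G,H}$.

The definition covers every bottom-up DP over clique bags whose steps are linear in the table of each child and whose output is linear in the root table. There $f(G)$ is the table at the bag $K$, and $\bar f(H)$ is the linear functional that the remaining steps apply to it. By (1), *TreeMao* is an example with $\rho=k!\,2^k$.

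### A Smaller Table

A *pattern* is an ordered partition of $K$ into nonempty blocks that are colored alternately black and white. There are $2b_k$ patterns, and $2b_k\sim k!/(\ln2)^{k+1}$ (Flajolet and Sedgewick 2009).

To get the pattern of a pair $(\prec,P)$, color $P$ black and $K\setminus P$ white, and cut the order into maximal runs of one color. The pairs with a given pattern $\alpha$ correspond to the pairs $(\pi,\omega)$, where $\pi$ specifies an order on each black block and $\omega$ an order on each white block. With $\alpha$ fixed, we write $F_G(\pi,\omega)$ and $\bar F_H(\pi,\omega)$.

By Lemma 2, $F_G(\pi,\omega)$ does not depend on $\omega$. The MAOs counted by $\bar F_H(\pi,\omega)$ have no black vertex with a parent outside $K$, so by the same lemma this number does not depend on $\pi$. We may thus define
$$T_G(\alpha):=\sum_\pi F_G(\pi,\omega_0),\qquad \bar T_H(\alpha):=\sum_\omega\bar F_H(\pi_0,\omega),$$
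with arbitrary $\pi_0$ and $\omega_0$.

**Proposition 4.** *For all pieces $G$ and $H$, we have $\mu(G\oplus H)=\sum_\alpha T_G(\alpha)\,\bar T_H(\alpha)$.*

*Proof.* The terms of (1) with pattern $\alpha$ sum to $\sum_{\pi,\omega}F_G(\pi,\omega_0)\,\bar F_H(\pi_0,\omega)=T_G(\alpha)\,\bar T_H(\alpha)$. □

### The Lower Bound

For a pattern $\alpha$, let $\prec_\alpha$ list the blocks in order, and each block in increasing order. Let $A_v$ be the set of predecessors of $v$ in $\prec_\alpha$. The piece $G_\alpha$ consists of $K$ and, for every black vertex $v$, an $(A_v,A_v+v)$-probe with its own stem $c_v$ and tip $d_v$. Let $\bar\alpha$ be $\alpha$ with the colors exchanged. Define $M(\alpha,\beta)$ as the number of MAOs of $G_\alpha\oplus G_{\bar\beta}$ in which all probes are active.

**Lemma 5.** *The matrix $M$ has determinant $1$.*

*Proof.* Suppose that some MAO, with order $\prec$, is counted by $M(\alpha,\beta)$. No vertex of $K$ has two stems as parents. By Lemma 3(ii), no vertex is therefore black in both $\alpha$ and $\bar\beta$. In other words, the black set of $\alpha$ is contained in that of $\beta$.

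Suppose that the two black sets are equal, say to $P$. By Lemma 3(iii), every $v\in P$ has the same predecessors in $\prec$ as in $\prec_\alpha$. These predecessor sets determine the black runs and the white runs between them, so $(\prec,P)$ has pattern $\alpha$. The same argument, applied to the probes of $G_{\bar\beta}$ and the vertices outside $P$, shows that $(\prec,P)$ has pattern $\beta$. Hence $\alpha=\beta$. So $M$ is triangular when the patterns are sorted by their number of black vertices.

It remains to show that $M(\alpha,\alpha)=1$. In this case every $v\in K$ has one probe, and the order must be $\prec_\alpha$. Each $u\in A_v$ has the parent $c_u$, which is adjacent to neither $c_v$ nor $d_v$. This forces $u\to c_v$ and $u\to d_v$. Activity then forces $d_v\to c_v\to v$, so at most one orientation qualifies.

That orientation is induced by the linear order obtained from $\prec_\alpha$ by inserting $d_v,c_v$ just before each $v$. Its parent sets are the cliques $A_v$, $A_v+d_v$, and $A_v+c_v$. Thus it is a MAO, and all its probes are active. □

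We can now determine the rank.

**Theorem 6.** *Over every field, the minimum number of entries in a linear table is $2b_k$. The lower bound holds even if the table need only be correct when $G\oplus H$ is a connected interval graph with at most $5k$ vertices and cliques of size at most $k+1$.*

*Proof.* The upper bound is Proposition 4. For the lower bound, let $f,\bar f$ be a linear table with $\rho$ entries. Requiring some tips to be sinks is equivalent to deleting them. By inclusion–exclusion,
$$M(\alpha,\beta)=\sum_{J,J'}(-1)^{|J|+|J'|}\,\mu\big((G_\alpha-J)\oplus(G_{\bar\beta}-J')\big),$$
where $J$ and $J'$ range over the sets of tips of the two pieces. Hence $M(\alpha,\beta)$ is the inner product of the vectors
$$\sum_J(-1)^{|J|}f(G_\alpha-J)\qquad\text{and}\qquad\sum_{J'}(-1)^{|J'|}\bar f(G_{\bar\beta}-J').$$
So $M$ has rank at most $\rho$, and Lemma 5 gives $\rho\ge2b_k$.

The graphs we used are connected and have at most $5k$ vertices. To see that they are interval graphs, list the cliques $A_v+c_v+d_v$ and $A_v+c_v+v$ for the black vertices $v$ of $\alpha$, in the order $\prec_\alpha$. Then list $K$, and then the corresponding cliques of $G_{\bar\beta}$ in reverse. These cliques cover all edges and have size at most $k+1$, and every vertex occurs in consecutive ones. Deleting tips preserves these properties. □

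**Remark 1** (Subtraction and joins). The optimal table is nonnegative, so cancellation does not help. As interval graphs have clique trees that are paths, the bound also applies to algorithms without join steps.

**Remark 2** (Background knowledge). Suppose that pieces may prescribe arrows, and that only MAOs containing these arrows are counted. Then the table of *TreeMao* is exactly optimal among linear tables. Equation (1) remains valid. Given $(\prec,P)$, insert before each $v\in P$ a new vertex adjacent to $v$ and to its predecessors in $K$, and prescribe all arrows according to the resulting linear order. The table of this piece is the indicator of $(\prec,P)$. Gluing two such pieces gives the count $1$ if the orders agree and the sets are disjoint, and $0$ otherwise. After complementing the second set, this matrix is triangular with unit diagonal, so its rank is $k!\,2^k$.

## 4 Nonlinear Tables

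The entries of $T_G$ are linearly independent as functions of $G$. We next show that they nevertheless satisfy many polynomial identities.

Let $w_G$ be the entry of $T_G$ at the all-white pattern. It equals $F_G(\prec,\emptyset)$ for every $\prec$, and it is positive by the third fact of Section 2. For $A\subsetneq S\subseteq K$, let $t_G(A,S)$ be the entry at the pattern with blocks $A$ (white), $S\setminus A$ (black), and $K\setminus S$ (white), where empty blocks are omitted. There are $3^k-2^k$ such pairs $(A,S)$.

**Lemma 7.** *Let $C$ be the vertex set of a component of $G-K$, and let $N$ be its neighborhood in $K$. In a MAO of $G[K\cup C]$, the set $P$ of vertices of $K$ with a parent in $C$ is either empty or a run of consecutive vertices that ends at position $|N|$ of the order on $K$.*

*Proof.* Let $u\in P$ have the parent $x\in C$, and let $u'\in N$ come after $u$. Suppose that $u'\notin P$. Take a shortest path from $u'$ to $x$ whose other vertices lie in $C$. Its first edge points away from $u'$. The path is induced, so by morality all its edges point away from $u'$. Together with $x\to u\to u'$, this gives a directed cycle.

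Hence $P$ is a final segment of $N$. If $P\ne\emptyset$, the last vertex of $N$ has a parent in $C$. All its predecessors in $K$ are adjacent to that parent, so $N$ is an initial segment of $K$. □

**Proposition 8.** *Let the black blocks of $\alpha$ be $B_1,\dots,B_r$, and let $A_i$ be the union of all blocks before $B_i$. Then*
$$\frac{T_G(\alpha)}{w_G}=\prod_{i=1}^r\frac{t_G(A_i,A_i\cup B_i)}{w_G}.$$

*Proof.* Let $(\prec,P)$ have pattern $\alpha$. For each component $C$ of $G-K$, put $G_C=G[K\cup C]$. By Lemma 1, $w_G=\prod_Cw_{G_C}$ and
$$\frac{F_G(\prec,P)}{w_G}=\sum_{(P_C)}\prod_C\frac{F_{G_C}(\prec,P_C)}{w_{G_C}},$$
where the sum is over the families of disjoint sets $P_C$ with union $P$. An empty $P_C$ contributes the factor $1$.

By Lemma 7, in a nonzero term a nonempty $P_C$ lies within a single black block. This block is determined by the number of neighbors of $C$ in $K$. So each component can serve at most one block, and the sum splits into a product over the black blocks. The factor of $B_i$ is the same sum with $P$ replaced by $B_i$. Therefore
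$$\frac{F_G(\prec,P)}{w_G}=\prod_{i=1}^r\frac{F_G(\prec,B_i)}{w_G}.$$
By Lemma 2, with $A_i$ and $B_i$ fixed, the $i$th factor depends only on the order within $B_i$. Summing over these orders proves the claim. □

No further compression is possible, in the following sense.

**Theorem 9.** *The $3^k-2^k+1$ integers $w_G$ and $t_G(A,S)$ determine $\mu(G\oplus H)$ for every piece $H$. Conversely, let $p>\max\{k,2\}$ be a prime, and let $f$ be any map from pieces to $\mathbb F_p^{\rho}$ such that $f(G)$ and $H$ determine $\mu(G\oplus H)$ modulo $p$. Then $\rho\ge3^k-2^k+1$, even if only graphs with cliques of size at most $k+1$ are considered.*

*Proof.* The first claim follows from Propositions 4 and 8.

For the second, choose $\ell\in\{1,\dots,p-1\}$ and, for every pair $A\subsetneq S$, a number $y(A,S)\in\{0,\dots,p-1\}$. Build a piece $G$ as follows. For every pair, add to $K$ one stem adjacent to $S$, and $y(A,S)$ tips adjacent to $A$ and to this stem. Also add a separate path on $\ell$ vertices, which multiplies all counts by $\ell$.

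If no vertex of $K$ has an outside parent, then all tips are sinks by Lemma 3(ii), and the orientation outside the path is determined by the order on $K$. So $w_G=\ell$. We claim that
$$t_G(A,S)=\ell\,\big(|S\setminus A|!\;y(A,S)+R_{A,S}\big),\tag{2}$$
where $R_{A,S}$ is an integer that depends only on the numbers $y(A',S')$ with $|S'\setminus A'|<|S\setminus A|$.

Consider the MAOs counted by $t_G(A,S)$, ignoring the path. By Lemma 3, an active tip of a pair $(A',S')$ has either $(A',S')=(A,S)$ or $S'\setminus A'\subsetneq S\setminus A$. If no tip of $(A,S)$ is active, then the tips of all pairs with $|S'\setminus A'|\ge|S\setminus A|$ are sinks and can be deleted. These MAOs account for $R_{A,S}$.

Now let a tip $d$ of $(A,S)$, with stem $c$, be active. The other tips of $c$ are sinks by Lemma 3(i) and morality. All vertices of $S\setminus A$ have the parent $c$, and the rest of $K$ has no outside parents. So no other stem has a child in $K$, and the tips of the other stems are sinks too. The vertices of $A$ point to $c$ and $d$, whence $d\to c$. Only the order on $S\setminus A$ remains free. Each such order gives a MAO, with topological order $A$, $d$, $c$, $S\setminus A$, $K\setminus S$, the other stems, and the other tips. This proves (2).

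Since $p>k$, the factorials in (2) are invertible modulo $p$. Thus $T_G$ modulo $p$ determines $\ell$ and, by induction on $|S\setminus A|$, all of $y$. By Proposition 4 and the proof of Theorem 6, the vectors $\bar T_H$ of the pieces $H$ used there span $\mathbb F_p^{2b_k}$. So any two of the pieces just built give different counts modulo $p$ when glued to one of those $H$. It follows that
$$p^\rho\ge(p-1)\,p^{3^k-2^k}>p^{3^k-2^k}.$$
All graphs involved have cliques of size at most $k+1$. □

For pieces with $p\nmid w_G$, Proposition 8 is also valid modulo $p$, so there the bound is attained by residues as well.

## 5 Averaging over Induced Subgraphs

Conditioning on some variables of a model with an undirected chordal essential graph leaves the induced subgraph as the independence structure of the others. The expected class size after conditioning on a uniformly random set of variables is thus $2^{-n}$ times the following quantity, which sums the function that *MemoMao* memoizes.

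**#SubMAO**
*Input:* An $n$-vertex UCCG $G=(V,E)$.
*Output:* $\sigma(G):=\sum_{S\subseteq V}\mu(G[S])$.

In this section, $k$ denotes the size of the largest clique of the input. As in Talvitie and Koivisto (2019), an *operation* is an arithmetic operation on $O(n\log n)$-bit integers. Each takes polynomial time, so our lower bound also applies in this cost model.

### The Upper Bound

**Proposition 10.** *#SubMAO can be solved with $O(k!\,2^kk^2n)$ operations.*

*Proof.* We run *TreeMao* on all induced subgraphs at once. Let $G'$ be the part of the input processed so far, and let $K$ be the current bag. For every $B\subseteq K$, order $\prec$ on $B$, and $P\subseteq B$, store the sum of $F_{G'[S]}(\prec,P)$ over the sets $S$ with $S\cap K=B$. Here $G'[S]$ is viewed as a piece with boundary clique $B$. For a bag of size $j$ there are $\sum_i\binom ji\,i!\,2^i<2\cdot j!\,2^j$ entries.

For a fixed $S$, the definition of $F$ and Lemma 1 give three rules.

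- *Adding $v\in S$ to the bag.* The new entry at $(\prec,P)$ is zero if $v\in P$ or if a vertex of $P$ follows $v$. Otherwise it is the old entry with $v$ removed from the order.
- *Removing $v\in S$ from the bag.* The old entry at $(\prec,P)$ is added to the entry obtained by deleting $v$ from $\prec$ and $P$ and putting the successors of $v$ into $P$.
- *Joining two parts with the same bag.* The new entry at $(\prec,P)$ is $\sum_{Q\subseteq P}F_1(\prec,Q)\,F_2(\prec,P\setminus Q)$.

Adding or removing a vertex $v\notin S$ changes nothing. The rules are linear in each argument, so they also hold for the stored sums. Each costs $O(k^2)$ operations per entry, using fast subset convolution for joins (Björklund et al. 2007).

A clique tree has at most $n$ nodes and can be built in linear time (Blair and Peyton 1993). At a leaf, start from the empty bag and add the vertices of the clique. Along each tree edge, remove vertices down to the intersection of the two cliques, add vertices up to the parent clique, and join. The table sizes shrink and then grow at least geometrically, so each leaf and each edge costs $O(k!\,2^kk^2)$ operations. The output is the sum of the entries at the root. □

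### Controlling the Deleted Vertices

The next lemma is an application of the interpolation method of Valiant (1979).

**Lemma 11.** *Let $G$ be a UCCG with $n\ge2$ vertices, partitioned into $V_0,V_1,V_2$. Let $\sigma_{i,j}$ be the sum of $\mu(G-R-J)$ over all $i$-subsets $R\subseteq V_1$ and $j$-subsets $J\subseteq V_2$. All $\sigma_{i,j}$ can be computed in polynomial time from $n^{O(1)}$ values $\sigma(G')$, where each $G'$ is a UCCG with $n^{O(1)}$ vertices and the same largest clique size as $G$.*

*Proof.* Let $\lambda(v)$ be $(n+1)^2$ on $V_0$, $n+1$ on $V_1$, and $1$ on $V_2$. Extend $\lambda$ additively to sets. For an integer $x\ge0$, form $G_x$ by attaching $x\lambda(v)$ pendant paths $v-u-u'$ to each vertex $v$.

Fix a deleted set $X\subseteq V$ and a MAO $\mathcal D$ of $G-X$. For each pendant path, count the ways to keep a subset of $\{u,u'\}$ and orient the resulting edges. If $v\in X$, there are $5$ ways. If $v\notin X$, there are $4$ ways without the arrow $u\to v$ and $3$ ways with it. That arrow is allowed only if $v$ is a source of $\mathcal D$, and then in at most one path at $v$. Hence
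$$4^{-x\lambda(V)}\sigma(G_x)=\sum_{X\subseteq V}\Big(\frac54\Big)^{x\lambda(X)}\sum_{\mathcal D}\ \prod_{v\text{ source of }\mathcal D}\Big(1+\frac34x\lambda(v)\Big)=\sum_{s=0}^{\lambda(V)}\Big(\frac54\Big)^{sx}p_s(x).$$
Here $p_s$ is a polynomial of degree at most $n$, and $p_s(0)$ is the sum of $\mu(G-X)$ over the sets $X$ with $\lambda(X)=s$.

The functions $x^e(5/4)^{sx}$, for $0\le e\le n$ and $0\le s\le\lambda(V)$, form a basis of the solutions of a linear recurrence of order $(n+1)(\lambda(V)+1)$. That many consecutive values of $x$ therefore determine all $p_s$, through a nonsingular rational linear system of polynomial bit size. Finally, $\sigma_{i,j}=p_{(n+1)i+j}(0)$ for $0\le i,j\le n$. □

### Encoding a Formula

An order on a clique carries about $k\log k$ bits, and we want to use nearly all of them. The obstacle is that a vertex can be the target of only one active probe. We therefore store the information in blocks of *data* vertices and let the probes read it at a small number of *markers* between the blocks. The grouping of variables follows Williams (2005), and encoding assignments by permutations is in the spirit of Lokshtanov, Marx, and Saurabh (2018).

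Let $\varphi$ be a CNF formula with $N$ variables and at most $q$ literals per clause. Choose integers $t\ge q$ and $\ell\ge1$. Split the variables into $t$ *groups* of size at most $\lceil N/t\rceil$, and let $m$ be the least positive integer with $(m!)^\ell\ge2^{\lceil N/t\rceil}$. A *test* is a set of $q$ groups. There are $\tau=\binom tq$ tests, and each group belongs to $r=\binom{t-1}{q-1}$ of them. The variables of every clause lie within some test.

**Construction** $(\varphi,t,\ell)\mapsto G_\varphi$

**C1** Create a clique $K$. For each group $g$, it contains a set $U_g$ of $m\ell$ data vertices and a marker $z(g,i,Q)$ for every $1\le i\le m$ and test $Q\ni g$. It also contains a final marker $z^*$. The number of markers is $L=tmr+1$.

**C2** Encode the assignments to each group $g$ injectively as ordered partitions of $U_g$ into $m$ blocks of size $\ell$. This is possible, as there are at least $(m!)^\ell$ such partitions. The *layout* of a full assignment lists, for $g=1,\dots,t$ and $i=1,\dots,m$, the $i$th block of $U_g$ followed by the markers $z(g,i,\cdot)$ in a fixed order. It ends with $z^*$, and the order within each data block is unspecified. The set of vertices before $z(g,i,Q)$ depends only on the assignment to $g$.

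**C3** Consider each test $Q$ and each assignment $\xi$ to its variables that satisfies all clauses on these variables. Add a *hub* $h(Q,\xi)$ adjacent to all of $K$. For each marker $z=z(g,i,Q)$ of $Q$, add an $(A,A+z)$-probe, where $A$ is the set that $\xi$ places before $z$. Then join the stem and the tip of each of these probes to the hub.

**C4** Add a $(K\setminus\{z^*\},K)$-probe, which has no hub.

All probes have distinct stems. The graph $G_\varphi$ is connected. It is chordal, since we can eliminate the tips, then the stems, and then the hubs, each time removing a vertex whose neighbors form a clique. Its largest clique has size
$$k=|K|+1=tm(\ell+r)+2.$$

Let $a_e$ be the number of pairs $(R,\mathcal D)$ such that $R$ is a set of exactly $\tau$ hubs and $\mathcal D$ is a MAO of $G_\varphi-R$ in which exactly $e$ tips are active, that is, not sinks.

**Lemma 12.** *The number $a_L$ equals $\big((\ell+1)(\ell+1)!\big)^{tm}$ times the number of satisfying assignments of $\varphi$.*

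*Proof.* Consider a pair $(R,\mathcal D)$ counted by $a_L$. A probe whose hub is in $R$ is an ordinary probe on $K$. A probe whose hub $h$ remains is an $(A+h,A+h+z)$-probe on the clique $K+h$. In both cases, if the probe is active, then Lemma 3(ii) makes its stem a parent of its marker. Stems are pairwise nonadjacent, so each marker has at most one active probe. As there are $L$ markers, each has exactly one.

In particular, the probe of $z^*$ is active. So $z^*$ is last in $K$ and has a parent that is adjacent to no hub. This forces $z^*\to h$ for every remaining hub $h$, and hence all of $K$ points to $h$. The probes of $h$ are then inactive, since activity would give $h\to z$ by Lemma 3(ii).

Every test has markers of its own, so $R$ contains a hub of every test. Since $|R|=\tau$, it contains exactly one, and all probes of these hubs are active.

Let tests $Q$ and $Q'$ share a group $g$. By Lemma 3(iii), the sets that their hubs in $R$ place before $z(g,i,Q)$ and $z(g,i,Q')$ are initial segments of the same order, and so they are nested. Each contains exactly $i\ell$ vertices of $U_g$, so they contain the same ones. This holds for all $i$, so the two hubs agree on $g$. Thus the hubs in $R$ are the restrictions of one satisfying assignment, and the order on $K$ follows its layout.

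Conversely, fix a satisfying assignment and let $R$ consist of its $\tau$ hubs. We count the MAOs of $G_\varphi-R$ in which the probes of these hubs and the probe of $z^*$ are active.

Consider such a probe, with marker $z$, stem $c$, and tip $d$. Every earlier marker has a parent adjacent to neither $c$ nor $d$. So all vertices of $K$ up to the preceding marker, if there is one, point to $c$ and $d$. If $z$ directly follows a marker, then $d\to c\to z$ is forced. Otherwise $z$ follows a data block. We must then choose a linear order on the clique formed by this block, $c$, and $d$, in which $d$ is not last. There are $(\ell+2)!-(\ell+1)!=(\ell+1)(\ell+1)!$ choices for each of the $tm$ blocks.

All other arrows are forced. A remaining hub $h$ has the parent $z^*$, which is adjacent to none of its stems and tips, so $h$ points to all of them. By acyclicity, so do their neighbors in $K$. These tips are sinks, as shown above.

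Finally, every combination of choices gives a MAO. List the layout with the active stems and tips inserted as chosen, then the remaining hubs, their stems, and their tips. In this list the earlier neighbors of every vertex form a clique. □

Recall that SETH asserts that for every $\delta>0$ there is a $q$ such that satisfiability of formulas with $N$ variables and at most $q$ literals per clause cannot be decided in time $O(2^{(1-\delta)N})$ (Impagliazzo and Paturi 2001). We now have all that we need for the lower bound.

**Theorem 13.** *#SubMAO is #P-hard under Turing reductions. Assuming SETH, it cannot be solved in time $O(k^{(1-\varepsilon)k}n^\eta)$ for any constants $\varepsilon>0$ and $\eta$.*

*Proof.* Apply Lemma 11 to $G_\varphi$, with $V_1$ the hubs and $V_2$ the tips. Deleting a tip is equivalent to requiring it to be a sink, so
$$\sigma_{\tau,j}=\sum_e a_e\binom{|V_2|-e}{j},\qquad 0\le j\le|V_2|.$$
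This system is triangular with unit diagonal, so it yields $a_L$. By Lemma 12, we obtain the number of satisfying assignments of $\varphi$.

For #P-hardness, take $q=3$, $t=N$, and $\ell=1$. Then $m=2$, and $G_\varphi$ has polynomial size.

For the second claim, suppose that such an algorithm exists, where we may assume $\varepsilon<1$. Fix any $q$, let $t$ and $\ell$ be constants, and let $N\to\infty$. The minimality of $m$ gives $\ell m\log_2m\le(1+o(1))N/t$, and hence
$$k\log_2k\le\big(1+r/\ell+o(1)\big)N.$$
There are at most $\tau\,2^{q\lceil N/t\rceil}$ hubs, each with $qm$ probes. So $G_\varphi$ has $n=O(N\,2^{qN/t})$ vertices.

The construction, the interpolation, and all calls to the algorithm together take time $k^{(1-\varepsilon)k}\,n^{\eta'}N^{O(1)}$, where $\eta'\ge1$ depends only on $\eta$. Choose first $t\ge4\eta'q/\varepsilon$ and then $\ell\ge4r/\varepsilon$. The binary logarithm of the running time is at most
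$$\Big((1-\varepsilon)\Big(1+\frac\varepsilon4\Big)+\frac\varepsilon4+o(1)\Big)N\le\Big(1-\frac\varepsilon2+o(1)\Big)N.$$
Since $\varepsilon$ does not depend on $q$, this contradicts SETH. □

As $k!\,2^kk^2=k^{(1+o(1))k}$, Proposition 10 and Theorem 13 match in the leading constant of the exponent.

## 6 Concluding Remarks

We have found the exact limits of compressing the table of *TreeMao*, with and without linearity. Theorems 6 and 9 concern the information passed across a bag. They are not time lower bounds for computing a single class size, which is a polynomial-time problem. Theorem 13 shows, assuming SETH, that the factorial becomes a real cost for every algorithm once class sizes are averaged exactly over induced subgraphs.

Three questions remain open. First, we bounded the size of the optimal linear table but not the time to update it. Can a join be performed on it with $b_kk^{O(1)}$ operations? Second, combining *MemoMao* with the product rule for components solves #SubMAO in time $2^nn^{O(1)}$. Is the base $2$ optimal? Third, our reduction relies on exact interpolation. Does the average class size admit a fully polynomial randomized approximation scheme?
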